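\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype,booktabs,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{A Short Proof of Finite-Difference Convergence for\\ Sparse Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse zeroth-order (ZO) methods update a subset of the parameters using Gaussian central differences. \citet{wen2026} bound their convergence rate in terms of the support size, the captured gradient energy, and the perturbation radius. We give a shorter, self-contained proof of this theorem. The central difference is an odd function of the sampled direction, and its gradient in that variable is the average of the gradients at the two query points. One completed square then compares the ZO step with a first-order step. The argument needs no Taylor remainder, no sixth Gaussian moment, and no separate bias estimate. Under the same assumptions and step sizes, it also removes the term of the bound that is quadratic in the support size and halves the finite-difference floor.
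\end{abstract}

\section{Introduction}

ZO methods such as MeZO~\citep{malladi2023} fine-tune large language models from loss values alone. Their noise grows with the number of perturbed parameters, which motivates perturbing only a few of them. WIS-MeZO~\citep{wen2026} chooses these parameters by the Wanda score~\citep{sun2024}. Its main guarantee is the Finite-Difference Convergence theorem~\citep[Theorem~5.8]{wen2026}, which is the subject of this paper. The theorem covers any mask that retains a fixed share of the gradient energy, and it does not depend on the separate analysis of how the mask is chosen.

The work in its proof comes from the nonzero perturbation radius. \citet{wen2026} compare the estimator with its zero-radius limit twice. They control the mean through Gaussian smoothing, and the second moment through a Taylor remainder and a sixth Gaussian moment. The two resulting errors are carried separately to the final bound.

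We instead differentiate the central difference with respect to the sampled direction. The resulting vector controls both moments of the estimator, so the radius enters through a single Lipschitz estimate. This gives two contributions.

\begin{itemize}
\item \textbf{A Simpler Proof.} The theorem follows from one Gaussian inequality, a three-line descent computation, and a telescoping sum. The Gaussian inequality is known, and we prove it in full from integration by parts.

\item \textbf{A Stronger Bound.} For support size $s$, density $r$, and radius $\epsilon$, the inflated variance $\sigma^2+L^2\epsilon^2s(s+4)/(4r)$ is replaced by the mini-batch variance $\sigma^2$, and the non-decaying term is halved. The same two gains hold under the Polyak--\L{}ojasiewicz (PL) condition.
\end{itemize}

\section{Related Work}

The standard analysis of Gaussian ZO methods is due to \citet{nesterov2017} and \citet{ghadimi2013}. It combines smoothing, Taylor remainders, and Gaussian moments. The proof of \citet{wen2026}, the only earlier proof of their theorem known to us, follows this pattern. A second line of work exploits the symmetry of the central difference, beginning with a concentration argument of \citet{shamir2017}. Closest to our approach is \citet[Lemma~7]{akhavan2023}, who differentiate the central difference in the direction and apply the Poincar\'e inequality on the sphere; see also \citet{dorn2026}. We take that idea from them. Their directions have constant length, whereas a Gaussian direction $\Z$ contributes an unbounded weight $\|\Z\|^2$ that is correlated with the difference. \citet{akiyama2026} uses the Gaussian Poincar\'e inequality and a Bochner identity to obtain ZO rates under a different hypothesis, a bound on the trace norm of the Hessian.

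The inequality that handles the weight comes from functional analysis. It appears, with the constant $2(s+2)$ used here and for all mean-zero functions, in \citet[Eq.~(4)]{dolbeault2012}. We need only odd functions, for which the classical expansion of a square gives a direct proof. Singular vector fields like ours are familiar from Hardy inequalities for odd and antisymmetric functions~\citep{kijaczko2024}. The polarization identity in our descent step is standard for SGD with biased gradients~\citep{ajalloeian2020}. Our contribution is to combine these tools so that one vector accounts for the whole effect of the radius.

\section{Preliminaries}

This section fixes the iteration and recalls the Gaussian identity behind the proof.

\subsection{Sparse Zeroth-Order Optimization}

All parameter blocks are collected in a vector $\W\in\R^d$, so the Frobenius norm becomes the Euclidean norm $\|\cdot\|$. Fix a mask $\M\in\{0,1\}^d$ with $s\geq1$ nonzero entries and density $r$, and set $a=s+2$. We identify the vectors supported on $\M$ with $\R^s$. A masked Gaussian perturbation is then a standard Gaussian vector in $\R^s$.

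At step $t$, the method draws a mini-batch $\B^t$ and a fresh standard Gaussian $\Z^t\in\R^s$. With $\mathbf{U}^t=\Z^t/\sqrt r$, it sets
\begin{equation*}
\W^{t+1}=\W^t-\eta_t\,
\frac{f(\W^t+\epsilon\mathbf{U}^t,\B^t)-f(\W^t-\epsilon\mathbf{U}^t,\B^t)}{2\epsilon}\,\mathbf{U}^t .
\end{equation*}
In terms of $\delta=\epsilon/\sqrt r$ and $\gamma_t=\eta_t/r$, this reads
\begin{equation}\label{eq:update}
\W^{t+1}=\W^t-\gamma_tD_t(\Z^t)\Z^t,
\qquad
D_t(z)=\frac{f(\W^t+\delta z,\B^t)-f(\W^t-\delta z,\B^t)}{2\delta}.
\end{equation}

\subsection{Gaussian Integration by Parts}

Let $\Z$ be standard Gaussian in $\R^s$. Its density $p$ satisfies $\partial_ip=-z_ip$. Integrating by parts in $z_i$ therefore gives Stein's identity~\citep{stein1981},
\begin{equation}\label{eq:ibp}
\E[Z_i\,g(\Z)]=\E[\partial_ig(\Z)],
\end{equation}
for every locally Lipschitz $g$ whose gradient grows at most polynomially.

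\section{Methodology}

The function $D_t$ in Eq.~\eqref{eq:update} is odd. Its gradient at $z$ is the masked average of the mini-batch gradients at $\W^t\pm\delta z$, so it lies within $L\delta\|z\|$ of the masked mini-batch gradient at $\W^t$ when the loss is $L$-smooth.

We subtract from $D_t$ the linear function given by the mini-batch noise. What remains is still odd, and its gradient $\V$ at the sampled direction is close to the masked population gradient. This part of the estimator has the same mean as $\V$ and at most $2a$ times its second moment. The step can therefore be analyzed as an inexact gradient step along $\V$.

\section{Theoretical Analysis}

We state the comparison first and the convergence theorem second. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Estimator Analysis}

\begin{lemma}[First-Order Comparison]\label{lem:compare}
Let $\varphi:\R^s\to\R$ be odd and continuously differentiable, with a gradient of at most polynomial growth. For a standard Gaussian $\Z\in\R^s$,
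\begin{equation*}
\E[\varphi(\Z)\Z]=\E[\nabla\varphi(\Z)],
\qquad
\E\|\varphi(\Z)\Z\|^2\leq2a\,\E\|\nabla\varphi(\Z)\|^2 .
\end{equation*}
\end{lemma}

The lemma does not require $\varphi$ to be nearly linear. This is why the central difference never has to be expanded.

\subsection{Convergence Analysis}

The hypotheses are those of \citet{wen2026}. We write $\E_t$ for expectation given the mask and the history before step $t$.

\begin{assumption}[Smoothness]\label{as:smooth}
For every mini-batch $\B$, the gradient of $f(\cdot,\B)$ exists and is $L$-Lipschitz. The average $f=\E_\B[f(\cdot,\B)]$, which is then also $L$-smooth, satisfies $f\geq f^*$.
\end{assumption}

\begin{assumption}[Mini-Batch Noise]\label{as:noise}
The gradient $\bG^t=\nabla f(\W^t,\B^t)$ has $\E_t[\bG^t]=\nabla f(\W^t)$ and $\E_t\|\bG^t-\nabla f(\W^t)\|^2\leq\sigma^2$. The direction $\Z^t$ is drawn independently of $\B^t$ and the history.
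\end{assumption}

\begin{theorem}[Finite-Difference Convergence]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let $\rho_{\min}\in(0,1]$ be a constant such that, almost surely,
\begin{equation}\label{eq:energy}
\|\M\odot\nabla f(\W^t)\|^2\geq\rho_{\min}\|\nabla f(\W^t)\|^2,
\qquad 0\leq t<T.
\end{equation}
Put $\Delta f=f(\W^0)-f^*$. For every $\epsilon>0$, the step sizes $\eta_t=r/(4La\sqrt{t+1})$ give
\begin{equation*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\W^t)\|^2
\leq\frac{8La\Delta f+\tfrac12\sigma^2(1+\log T)}{\rho_{\min}\sqrt T}
+\frac{2L^2\epsilon^2s}{r\rho_{\min}} .
\end{equation*}
\end{theorem}

Theorem~5.8 of \citet{wen2026} is this statement with $\sigma^2$ enlarged to $\sigma_\epsilon^2=\sigma^2+L^2\epsilon^2s(s+4)/(4r)$ in the bound and with the last term doubled. It therefore follows at full strength. Table~\ref{tab:compare} compares the two arguments.

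\begin{table}[ht]
\centering
\caption{\textbf{Treatment of the perturbation radius.} Both proofs also use integration by parts, the identity $\E[Z_1^2\|\Z\|^2]=s+2$, the descent inequality, and the same final summation.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & \citet{wen2026} & This paper\\
\midrule
Auxiliary vectors & zero-radius estimator, bias & $\V$\\
Estimates involving $\epsilon$ & smoothing bias, Taylor remainder & one Lipschitz bound\\
Moments in those estimates & $\E\|\Z\|^2$ and $\E\|\Z\|^6$ & $\E\|\Z\|^2$\\
Passage to descent & error splitting, Young's inequality & Lemma~\ref{lem:compare}, polarization\\
Resulting error terms & orders $\epsilon^2s$ and $\epsilon^2s^2$ & order $\epsilon^2s$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Differentiating the central difference in the sampled direction reduces a sparse Gaussian ZO step to an inexact gradient step. This gives a short proof of the convergence theorem of \citet{wen2026} and shows that its variance term need not depend on the perturbation radius.

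\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:compare}}

\begin{proof}
The identity is Eq.~\eqref{eq:ibp} with $g=\varphi$.

Both sides of the inequality are quadratic forms in $\varphi$ that are invariant under each reflection $z_i\mapsto-z_i$. They therefore add over the even and odd parts of $\varphi$ in $z_i$. Split $\varphi$ in this way in every coordinate. The part that is even in all coordinates vanishes because $\varphi$ is odd. We may thus assume that $\varphi$ is odd in one coordinate, say $z_1$.

Then $u=\varphi/z_1=\int_0^1\partial_1\varphi(\theta z_1,z_2,\dots,z_s)\,d\theta$ is continuous and of polynomial growth. Let $X(z)=e_1/z_1+z/a$, where $e_1$ is the first basis vector. Eq.~\eqref{eq:ibp} applies to each component of $\varphi^2X$, since $\varphi^2/z_1=u\varphi$ is continuous with gradient $2u\nabla\varphi-u^2e_1$ for $z_1\neq0$. Expanding a square and integrating its cross term by parts gives
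\begin{equation*}
0\leq\E\|\nabla\varphi-\varphi X\|^2
=\E\|\nabla\varphi\|^2-\E\big[\varphi^2\big(\langle\Z,X\rangle-\operatorname{div}X-\|X\|^2\big)\big],
\end{equation*}
with all functions evaluated at $\Z$. Since $a=s+2$, the factor multiplying $\varphi^2$ is
\begin{equation*}
\Big(1+\frac{\|\Z\|^2}{a}\Big)
-\Big(\frac sa-\frac1{Z_1^2}\Big)
-\Big(\frac1{Z_1^2}+\frac2a+\frac{\|\Z\|^2}{a^2}\Big)
=\frac{a-1}{a^2}\|\Z\|^2\geq\frac{\|\Z\|^2}{2a}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Consider one step with $0<\gamma\leq1/(4La)$, and omit the index $t$. Let $\bH=\M\odot\nabla f(\W)$ and $\N=\M\odot\bG-\bH$. For each mini-batch, the function $\varphi(z)=D(z)-\langle\N,z\rangle$ is odd and continuously differentiable, and
\begin{equation*}
\|\nabla\varphi(z)-\bH\|
=\Big\|\M\odot\Big(\frac{\nabla f(\W+\delta z,\B)+\nabla f(\W-\delta z,\B)}2-\nabla f(\W,\B)\Big)\Big\|
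\leq L\delta\|z\|.
\end{equation*}
Hence $\V=\nabla\varphi(\Z)$ satisfies $\E_t\|\V-\bH\|^2\leq L^2\delta^2s$.

By Eq.~\eqref{eq:update}, the step is $-\gamma\big(\varphi(\Z)\Z+\langle\N,\Z\rangle\Z\big)$, which is supported on $\M$. The noise part $\langle\N,\Z\rangle\Z$ has mean $\E_t\N=0$. By rotation invariance, its second moment is $\E[Z_1^2\|\Z\|^2]\,\E_t\|\N\|^2\leq a\sigma^2$, because $\E[Z_1^2\|\Z\|^2]=3+(s-1)$. Therefore,
\begin{align*}
\E_tf(\W^{t+1})-f(\W)
&\leq-\gamma\,\E_t\langle\bH,\varphi(\Z)\Z\rangle+L\gamma^2\,\E_t\|\varphi(\Z)\Z\|^2+La\gamma^2\sigma^2\\
&\leq-\gamma\,\E_t\langle\bH,\V\rangle+\frac\gamma2\,\E_t\|\V\|^2+La\gamma^2\sigma^2\\
&=-\frac\gamma2\|\bH\|^2+\frac\gamma2\,\E_t\|\V-\bH\|^2+La\gamma^2\sigma^2 .
\end{align*}
The first line uses the $L$-smoothness of $f$ and $\|x+y\|^2\leq2\|x\|^2+2\|y\|^2$. The second uses Lemma~\ref{lem:compare} for each fixed mini-batch, together with $2La\gamma\leq\frac12$. Taking full expectations and applying Eq.~\eqref{eq:energy},
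\begin{equation}\label{eq:descent}
\frac{\gamma_t\rho_{\min}}2\,\E\|\nabla f(\W^t)\|^2
\leq\E f(\W^t)-\E f(\W^{t+1})+La\gamma_t^2\sigma^2+\frac{\gamma_t}2L^2\delta^2s .
\end{equation}
All these expectations are finite by induction on $t$, since $f\geq f^*$.

Now take $\gamma_t=1/(4La\sqrt{t+1})$, multiply Eq.~\eqref{eq:descent} by $8La$, and sum over $t<T$. On the left use $t+1\leq T$. On the right use $\sum_{k=1}^Tk^{-1}\leq1+\log T$ and $\sum_{k=1}^Tk^{-1/2}\leq2\sqrt T$. This gives
\begin{equation*}
\frac{\rho_{\min}}{\sqrt T}\sum_{t=0}^{T-1}\E\|\nabla f(\W^t)\|^2
\leq8La\Delta f+\frac{\sigma^2}2(1+\log T)+2L^2\delta^2s\sqrt T .
\end{equation*}
Divide by $\rho_{\min}\sqrt T$ and substitute $\delta^2=\epsilon^2/r$.
\end{proof}

\subsection{Convergence under the PL Condition}

Eq.~\eqref{eq:descent} also strengthens Theorem~A.2 of \citet{wen2026}, again by replacing $\sigma_\epsilon^2$ with $\sigma^2$ and halving the last term.

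\begin{theorem}[PL Convergence]
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} and Eq.~\eqref{eq:energy} hold. Suppose also that $\|\nabla f(\W)\|^2\geq2\mu(f(\W)-f^*)$ for all $\W$, where $0<\mu\leq L$. For the constant step size $\eta=\alpha r/(4La)$ with $0<\alpha\leq1$,
\begin{equation*}
\E[f(\W^T)-f^*]
\leq\Big(1-\frac{\alpha\mu\rho_{\min}}{4La}\Big)^T\Delta f
+\frac{\alpha\sigma^2}{4\mu\rho_{\min}}
+\frac{L^2\epsilon^2s}{2r\mu\rho_{\min}} .
\end{equation*}
\end{theorem}

\begin{proof}
Let $\gamma=\alpha/(4La)$, $c=La\gamma^2\sigma^2+\gamma L^2\delta^2s/2$, and $\Delta_t=\E[f(\W^t)-f^*]$. Eq.~\eqref{eq:descent} and the PL inequality give $\Delta_{t+1}\leq(1-\gamma\mu\rho_{\min})\Delta_t+c$, where $0<\gamma\mu\rho_{\min}<1$. Summing the geometric series gives $\Delta_T\leq(1-\gamma\mu\rho_{\min})^T\Delta f+c/(\gamma\mu\rho_{\min})$, which is the stated bound.
\end{proof}

\end{document}
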